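\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Which invalid IVs are complementary?\\ A necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Variables that violate exclusion or exogeneity in different ways can together identify a causal effect. Quasi-IVs and semi-IVs are two known cases. This paper characterizes all such cases for discrete treatments and instruments. To each pattern of exclusion and exogeneity restrictions, and each counterfactual, we attach a number $\kappa$ computed from the pattern alone. In additive models and in quantile models with rank invariance, the counterfactual is generically point identified if and only if $\kappa\ge1$. When effects vary freely across $k\ge2$ latent types with linearly independent outcome distributions, it is generically point identified if and only if $\kappa\ge k$. The criterion reveals identifying designs in which every variable is both included and endogenous. It also shows that quasi-IVs can do without rank invariance, homogeneity, monotonicity and local irrelevance. With a binary treatment and a binary exogenous quasi-IV, three values of the excluded quasi-IV per latent type are generically necessary and sufficient.
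\end{abstract}

\section{Introduction}

Applied researchers who want the effect of an endogenous treatment $D$ on an outcome $Y$ seldom have an instrumental variable (IV) that is both excluded and exogenous. They more often have several variables, each satisfying a part of these requirements. Bruneel-Zupanc and Beyhum (2024), henceforth BB, show that the parts can add up. An excluded but endogenous variable $Z$ and a conditionally exogenous but included variable $W$, which they call quasi-IVs, can replace a valid IV. Bruneel-Zupanc (2023) finds a second combination, semi-IVs, each of which is excluded from only some potential outcomes. BB close their paper by asking which other invalid IVs complement each other.

A second question is how much of this identifying power is due to restrictions on heterogeneity. BB assume rank invariance or homogeneous effects. Their local average treatment effect (LATE) model relaxes this for $D$, but it needs a homogeneous direct effect of $W$, monotone selection, and a group whose treatment rate does not respond to $W$.

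This paper answers both questions with one number. We call a \emph{design} any list stating which values of the candidate instruments share a potential outcome (exclusion) and which share a distribution of unobservables (exogeneity). For each counterfactual we define a \emph{complementarity index} $\kappa$ that depends only on the design. The main results are:
\begin{center}
\begin{tabular}{lll}
\hline
Model & Generically identified iff & \\
\hline
Quantile model with rank invariance & $\kappa\ge1$ & Theorem \ref{th:quant}\\
Additive model & $\kappa\ge1$ & Theorem \ref{th:add}\\
Heterogeneous effects, $k\ge2$ latent types & $\kappa\ge k$ & Theorem \ref{th:types}\\
\hline
\end{tabular}
\end{center}
Identification is global in each case. The index therefore says whether a collection of invalid IVs is complementary, and also how much heterogeneity it can handle. The last model asks that the types have linearly independent outcome distributions. Behind it is a result for an arbitrary latent variable that involves no genericity (Theorem \ref{th:synth}). Under overlap, a counterfactual is identified exactly when signed weights on the instrument values turn the data into an experiment. This condition involves only observables, and the weights give the counterfactual distribution in closed form.

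The intuition is easiest to see with quasi-IVs and binary $D$ and $W$. A group $Z=z$ is described by $3k$ numbers: the share of each type, and the share that is of each type and treated under each value of $W$. Hence $3k$ groups in general position span every conceivable group. One such group behaves like $z$ when $W=0$ and is entirely treated when $W=1$. We can recognize it in the data, because outcome distributions determine type compositions. Its outcomes under $W=1$ are the treated outcomes of group $z$. In a general design, some comparisons duplicate others, and the index accounts exactly for this.

\medskip\noindent\textbf{Related literature.}
BB and Bruneel-Zupanc (2023) give sufficient conditions for their respective designs, in the models of Chernozhukov and Hansen (2005), Newey and Powell (2003) and Imbens and Angrist (1994). Athey and Imbens (2006) and de Chaisemartin and D'Haultf{\oe}uille (2018) study the difference-in-differences (DiD) design. Liu et al.\ (2026) identify the effect on the treated with an included instrument under a multiplicative selection model. Kang et al.\ (2016) treat linear models in which it is not known which IVs are invalid. We take the pattern as known, and we are not aware of an earlier criterion that covers every pattern.

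Our model of heterogeneous effects has several antecedents. Shi et al.\ (2022) justify synthetic controls by finitely many latent types, in the case where treatment is set at the group level. Heckman and Pinto (2018) and Goff (2024) characterize identification with a valid IV through linear combinations of instrument values, given restrictions on selection. Han and Xu (2025) weaken rank similarity, with a valid IV, by transferring relations among distributions from one potential outcome to the other. Completeness plays a similar role here. It is also used in proximal inference (Miao et al., 2018), which needs a negative control outcome. We need none.

Two tools are borrowed. The first is the formula of Lov\'asz (1977) for generic sections of subspaces, in the form given by Raz and Wigderson (2019). Its use in rigidity theory (Lov\'asz and Yemini, 1982), the count of Whiteley (1989), and partition-connectivity of hypergraphs (Frank et al., 2003) are the models for our index. The second is the idea of following the solution of a quantile model upward from the lowest rank, which appears in BB and Feng (2024). Bruneel-Zupanc (2023) extends it across isolated rank deficiencies.

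\medskip\noindent\textbf{Outline.}
Section \ref{sec:design} defines the index, gives examples, and solves the linear system common to all three models. Sections \ref{sec:quant}, \ref{sec:add} and \ref{sec:het} treat the quantile, additive and heterogeneous models. Section \ref{sec:ccl} concludes. All proofs are in the Appendix.

\section{Designs of invalid IVs}\label{sec:design}

\subsection{The framework}

Let $S$ be the vector of candidate instruments, with finite support $\cS$. We call its values \emph{cells}. The treatment $D$ takes finitely many values. We observe the distribution of $(Y,D,S)$, and everything may be read conditionally on covariates. A \emph{design} consists of two labellings.
\begin{itemize}
\item Each treatment $d$ chosen with positive probability in cell $s$ is assigned a \emph{regime} $a(d,s)$. The set of regimes is $\cA$, and those that occur in cell $s$ form its \emph{menu} $\cA_s$. There is one potential outcome $Y_a$ per regime, and $Y=Y_A$ with $A=a(D,S)$. Setting $a(d,s)=a(d,s')$ is an exclusion restriction.
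\item Each cell is assigned a \emph{population} $\pi(s)$. The set of populations is $\Pi$. The unobservable $U$ has the same distribution (or mean) in all cells of a population. Setting $\pi(s)=\pi(s')$ is an exogeneity restriction.
\end{itemize}
For quasi-IVs, $s=(w,z)$, $a(d,s)=(d,w)$ and $\pi(s)=z$.

A \emph{target} is a pair $(a^*,\pi^*)$. It stands for the distribution of $Y_{a^*}$ in population $\pi^*$, or for its mean in the additive model. Average and quantile treatment effects, and direct effects of included instruments, are functions of such targets. A target is \emph{identified} if it takes the same value in all structures of the model that generate the observed distribution.

For $I\subset\cA$, let
\[
\cS_I=\{s:\cA_s\subset I\},\qquad \Pi_I=\pi(\cS_I),\qquad e(I)=|\cS_I|-|\Pi_I| .
\]
Thus $e(I)$ counts the comparisons between cells of a same population that involve only regimes of $I$. The \emph{strength} of $I$ is
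\begin{equation}\label{eq:strength}
\sigma(I)=\min\ \frac{e(I)-e(I_1)-\dots-e(I_m)}{m-1},
\end{equation}
where the minimum runs over partitions of $I$ into $m\ge2$ nonempty blocks. We set $\sigma(I)=\infty$ if $|I|=1$. The numerator is the number of comparisons lost by splitting $I$. Say that $I$ \emph{covers} the target if $a^*\in I$ and $\pi^*\in\Pi_I$. The \emph{complementarity index} of the target is
\begin{equation}\label{eq:kappa}
\kappa=\max\{\sigma(I): I\text{ covers }(a^*,\pi^*)\}.
\end{equation}
It is infinite when some cell of $\pi^*$ has menu $\{a^*\}$, in which case the target is directly observed.

\subsection{Discussion and structured examples}

In symmetric designs the index is a simple ratio.

\begin{lemma}\label{lem:bal}
Let $\rho=e(\cA)/(|\cA|-1)$, and suppose $e(J)\le\rho(|J|-1)$ for every nonempty $J\subset\cA$. Then $\sigma(\cA)=\rho$, and $\kappa=\rho$ for every target that is not directly observed.
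\end{lemma}

Appendix \ref{app:ex} applies the lemma to the designs of Table \ref{tab:ex}.

\begin{table}[h]
\centering\small
\caption{The index in seven designs}\label{tab:ex}
\medskip
\begin{tabular}{lllll}
\hline
Design & Cell & Regime & Population & $\kappa$\\
\hline
1. Valid IV & $z$ & $d$ & single & $(n-1)/(n_D-1)$\\
2. Quasi-IVs & $(w,z)$ & $(d,w)$ & $z$ & $n(n_W-1)/(n_Dn_W-1)$\\
3. Quasi-IVs, $D=0$ if $W=0$ & $(w,z)$ & $(d,w)$ & $z$ & $n/2$\\
4. One semi-IV & $z$ & $0$ or $(1,z)$ & single & $(n-1)/n$\\
5. Two semi-IVs & $(z_0,z_1)$ & $(d,z_d)$ & single & $(n^2-1)/(2n-1)$\\
6. Nothing excluded & $(w,z_0,z_1)$ & $(d,w,z_d)$ & $(z_0,z_1)$ & $n^2/(4n-1)$\\
7. Nothing excluded or exogenous & $(z_0,z_1)$ & $(d,z_d)$ & $z_0+z_1$ & $(n-1)^2/(2n-1)$\\
\hline
\end{tabular}

\medskip
\parbox{0.95\textwidth}{\footnotesize Each of $z,z_0,z_1$ ranges over $\{1,\dots,n\}$. In rows 1 and 2, $D$ has $n_D\ge2$ values, and in row 2, $W$ has $n_W$ values. Elsewhere $D$ and $W$ are binary. Directly observed targets are left out.}
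\end{table}

\noindent\textbf{Example 1 (Known designs).} With binary $D$ and $W$, quasi-IVs have $\kappa=n/3$, which recovers the requirement $n\ge3$ of BB. A single semi-IV has $\kappa<1$ however many values it takes. Two binary semi-IVs have $\kappa=1$.

\medskip\noindent\textbf{Example 2 (No excluded variable).} Let $D$ be a choice of sector and $Z_d$ the local productivity of sector $d$, which enters $Y_d$. Workers sort across places on both $Z_0$ and $Z_1$. An exogenous shock $W$ affects both potential outcomes and interacts freely with productivity. This is row 6. Every variable affects the outcome directly, yet $\kappa\ge1$ once $n\ge4$.

\medskip\noindent\textbf{Example 3 (No excluded or exogenous variable).} Remove the shock, and suppose that workers sort only on total productivity $Z_0+Z_1$. This is row 7. Both variables are included and both are endogenous. Again $\kappa\ge1$ once $n\ge4$.

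\medskip\noindent\textbf{Example 4 (Difference-in-differences).} Take a sharp two-period DiD with one treated group and $n$ control groups. For the untreated second-period outcome of the treated group, $\kappa=n$. For the treated outcome of a control group, $\kappa=1$ for every $n$, because only one cell involves the treated regime. So the index depends on the target, and a total count of equations does not determine it.

\subsection{System of equations}

Fix $k\ge1$. A \emph{$k$-type first stage} is a family $B$ of vectors $B_{as}\in(0,\infty)^k$, for $s\in\cS$ and $a\in\cA_s$, such that $\sum_aB_{as}=G_{\pi(s)}$ for some probability vectors $G_\pi$. The $u$th entry of $B_{as}$ is $\Prob(U=u,A=a\mid S=s)$. We put $B_{as}=0$ when $a\notin\cA_s$. First stages form an open convex subset $\Theta_k$ of an affine space, which we equip with Lebesgue measure. An element of $\Theta_1$ is an array of selection probabilities $p=(p_{as})$.

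All three models lead to the linear system
\begin{equation}\label{eq:sys}
\sum_{a\in\cA_s}\langle\varphi_a,B_{as}\rangle-c_{\pi(s)}=0,\qquad s\in\cS,
\end{equation}
in the unknowns $\varphi_a\in\R^k$ and $c_\pi\in\R$. Call its matrix $M(B)$. For a partition $\cP$ of $\cA$, let
\[
v_k(\cP)=k|\cP|+\sum_{I\in\cP}e(I)-e(\cA).
\]

\begin{theorem}[Generic solutions]\label{th:rank}
There is an open set $\Theta_k^0\subset\Theta_k$ of full measure such that, for $B\in\Theta_k^0$:
\begin{itemize}
\item[(i)] $\dim\ker M(B)=\max_\cP v_k(\cP)$. In particular, this dimension is $k$ if $\sigma(\cA)\ge k$.
\item[(ii)] Every solution of \eqref{eq:sys} satisfies $\langle\varphi_{a^*},G_{\pi^*}\rangle=c_{\pi^*}$ if and only if $\kappa\ge k$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:rank}. The entries of $M(B)$ are not free, since cells of one population share $G_\pi$. The key step is to view the $k$ types as $k$ unconstrained points of a single vector space that encodes all the exogeneity restrictions. The exclusion restrictions then become subspaces of its dual. One consequence is that $\kappa\ge k$ can be checked by computing two ranks at a random $B$.

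\section{Quantile model with rank invariance}\label{sec:quant}

Let
\[
Y_a=h_a(U),\qquad \Prob(U\le u,A=a\mid S=s)=G_{as}(u),\qquad \sum_{a\in\cA_s}G_{as}=G_{\pi(s)} .
\]
Here $U\in(0,1)$, and each $h_a$ is $C^1$ on $(0,1)$ with a positive derivative. Each $G_{as}$, $a\in\cA_s$, has a positive $C^1$ density $b_{as}$ on $[0,1]$. We call $b=(b_{as})$ the first stage and give first stages the $C^1$ topology. We do not normalize $U$ to be uniform, as this has no effect on targets.

Write $g_\pi=G_\pi'$ and $p_{as}(u)=b_{as}(u)/g_{\pi(s)}(u)$, so that $p(u)\in\Theta_1$. For $I\subset\cA$, let $M_I(u)$ be the submatrix of $M(p(u))$ with rows $\cS_I$ and columns $I\cup\Pi_I$.

\begin{assumption}[Relevance]\label{ass:rel}
For some $I$ that covers the target, the matrix $M_I(u)$ without its column $a^*$ has a minor $\Delta(u)$ of order $|I|+|\Pi_I|-1$ such that $\Delta(0)\ne0$ and all zeros of $\Delta$ in $[0,1]$ are simple.
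\end{assumption}

For quasi-IVs and $I=\cA$, full column rank of this matrix at every $u$ is the relevance condition of BB. Here the rank is allowed to drop. This matters because, in a just-identified design, a determinant that changes sign continues to do so after any small perturbation.

\begin{theorem}[Identification with rank invariance]\label{th:quant}
For any functions $h_a$:
\begin{itemize}
\item[(i)] Under Assumption \ref{ass:rel}, the target is identified.
\item[(ii)] If $\kappa\ge1$, Assumption \ref{ass:rel} holds on an open and dense set of first stages.
\item[(iii)] If $\kappa<1$, the target fails to be identified on an open and dense set of first stages.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:quant}. A competing structure relabels the ranks separately in each regime and population. Parts (i) and (ii) show that the relabellings in $I\cup\Pi_I$ agree at the lowest rank and can never separate. For part (iii), a rank deficiency alone would not suffice, since the model is nonlinear. We use a maximizer of $v_1$ to construct exact competing structures.

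\section{Additive model}\label{sec:add}

Let $Y_a=h_a+U$, with constants $h_a$ and $\E[U\mid S=s]=g_{\pi(s)}$. The joint distribution of $U$ and $A$ is otherwise unrestricted. The target is $h_{a^*}+g_{\pi^*}$, and the first stage is $p_{as}=\Prob(A=a\mid S=s)$.

\begin{theorem}[Identification with homogeneous effects]\label{th:add}
For $p\in\Theta_1^0$, the target is identified if and only if $\kappa\ge1$.
\end{theorem}

The proof is in Appendix \ref{app:add}. The additive and quantile models are thus generically identified by exactly the same designs.

\section{Heterogeneous effects with invalid IVs}\label{sec:het}

\subsection{The model}

Now let $U$ take values in an arbitrary measurable space $\cU$. The outcome $Y$ may be a vector. For some Markov kernels $K_a$ and probability measures $G_\pi$,
\begin{equation}\label{eq:het}
Y_a\mid U,A,S\ \sim\ K_a(\cdot\mid U),\qquad U\mid S=s\ \sim\ G_{\pi(s)} .
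\end{equation}
Selection may depend on $U$ and $S$ in any way. For a finite signed measure $\mu$, write $K_a\mu=\int K_a(\cdot\mid u)\mu(du)$. Define the latent and observed measures
\[
B_{as}=\Prob(U\in\cdot\,,A=a\mid S=s),\qquad P_{as}=\Prob(Y\in\cdot\,,A=a\mid S=s)=K_aB_{as}.
\]
The target is $K_{a^*}G_{\pi^*}$.

Some restriction on $U$ is unavoidable. Without one, an endogenous quasi-IV could be made a component of $U$, and its exclusion would say nothing. The following assumption is part of the model.

\begin{assumption}[Completeness]\label{ass:comp}
For each regime $a$, $K_a\mu=0$ implies $\mu=0$.
\end{assumption}

In words, a change in the distribution of $U$ always shows in the distribution of outcomes. This holds under rank invariance. It holds when $Y_a$ is an injective function of a Euclidean $U$ plus independent Gaussian noise. With $k$ types, it says that their $k$ outcome distributions are linearly independent in each regime. The kernels of different regimes need not be related. Effects of the treatment and of included instruments may change sign across types, ranks may reverse, and types may select on their gains. The assumption does rule out types that are identical in one regime and differ in another.

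\subsection{Identification by a synthetic experiment}

Call $\lambda\in\R^{\cS}$ a \emph{synthetic experiment} for the target if
\begin{equation}\label{eq:synth}
\sum_{s:\pi(s)=\pi}\lambda_s=\one\{\pi=\pi^*\}\ \text{ for all }\pi,\qquad \sum_s\lambda_sP_{as}=0\ \text{ for all }a\ne a^* .
\end{equation}
The weighted sample has the composition of $\pi^*$, and every regime other than $a^*$ cancels out of it. Whether such weights exist is a property of the observed distribution.

\begin{assumption}[Overlap]\label{ass:over}
There are $\varepsilon>0$ and distinct probability measures $\nu_1,\nu_2$ on $\cU$ such that $B_{as}\ge\varepsilon(\nu_1+\nu_2)/2$ for all $s$ and $a\in\cA_s$.
\end{assumption}

\begin{theorem}[Synthetic experiments]\label{th:synth}
Let \eqref{eq:het} and Assumption \ref{ass:comp} hold.
\begin{itemize}
\item[(i)] If $\lambda$ is a synthetic experiment, the target is identified and equals $\sum_s\lambda_sP_{a^*s}$.
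\item[(ii)] If there is no synthetic experiment and Assumption \ref{ass:over} holds, the target is not identified, even when $\cU$ is known.
\end{itemize}
\end{theorem}

Part (i) recovers neither the types nor their number. Part (ii) shows that, under overlap, no other argument in this model can identify a target that the weights miss. Theorem \ref{th:rank} now tells us which designs supply the weights.

\begin{theorem}[Identification with latent types]\label{th:types}
Suppose that $U$ takes $k\ge2$ values and that $B\in\Theta_k^0$. For any kernels satisfying Assumption \ref{ass:comp}:
\begin{itemize}
\item[(i)] If $\kappa\ge k$, the target is identified, even among structures with an arbitrary latent space.
\item[(ii)] If $\kappa<k$, the target is not identified, even when $k$ is known.
\item[(iii)] If $\sigma(\cA)\ge k$, the distribution of $Y_{a'}$ given $A=a$ and $S=s$ is identified for all $a'\in\cA$, $s\in\cS$ and $a\in\cA_s$.
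\end{itemize}
\end{theorem}

Both theorems are proved in Appendix \ref{app:het}.

\subsection{Quasi-IVs without rank invariance}

Combining Theorem \ref{th:types} with row 2 of Table \ref{tab:ex} gives the following.

\begin{corollary}\label{cor:quasi}
With quasi-IVs and $k\ge2$ types, the distributions of the $Y_{dw}$ given $Z=z$ are generically identified if and only if
\[
n(n_W-1)\ge k(n_Dn_W-1).
\]
For binary $D$ and $W$, the condition is $n\ge3k$.
\end{corollary}

Under this condition, part (iii) also identifies effects on the treated. It identifies the distribution of $Y_{Dw}$ in each cell $(w',z)$ as well, which splits the effect of $W$ into a direct part and a part that passes through $D$.

\medskip\noindent\textbf{Comparison with fuzzy DiD.} Let $W$ be time and $Z$ the group. Two cross sections on $3k$ groups then generically identify average and quantile effects in the whole population. No group needs a stable treatment rate, individuals may move into and out of treatment, and time trends may differ by type and by treatment.

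\medskip\noindent\textbf{Continuous heterogeneity.} Finitely many types are not essential if there are infinitely many groups. Let $W$ be binary, $Z$ countable and $\cU$ a compact metric space. Suppose that the measures $B_{as}$ have continuous densities with respect to a fixed finite measure. A group $z$ is then a point $b_z=(b_{dw,z})_{d,w}$ of the Banach space
\[
\mathcal X=\Big\{(b_{dw})\in C(\cU)^{2n_D}:\ \sum_db_{d0}=\sum_db_{d1}\Big\}.
\]
It lies in the hyperplane $\mathcal H$ on which $\sum_db_{d0}$ integrates to one.

\begin{proposition}\label{prop:cont}
Let \eqref{eq:het} and Assumption \ref{ass:comp} hold. If the points $b_z$ are dense in some ball of $\mathcal H$, then every target is identified.
\end{proposition}

The ball may be arbitrarily small. Groups must differ in every direction, but no selection probability has to approach zero or one.

\section{Conclusion}\label{sec:ccl}

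One index, computed from the pattern of violations, decides whether invalid IVs generically identify a counterfactual. Its threshold is one under homogeneity or rank invariance, and it is the number of latent types under completeness. Quasi-IVs, semi-IVs and DiD are particular designs, and other designs identify effects with no excluded or exogenous variable at all.

The characterization has limits. It takes the design as known and the treatment as discrete. It is generic, so special first stages can identify more or less than the index indicates. In the heterogeneous model, Theorem \ref{th:synth} settles those cases from the data under overlap. The LATE model of BB is not nested in ours. Finally, the weights in \eqref{eq:synth} may be large when cells are similar, and inference that allows for this remains to be developed.

\appendix

\section{Proof of Lemma \ref{lem:bal} and Table \ref{tab:ex}}\label{app:ex}

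For a partition of $\cA$ into $m$ blocks,
\[
e(\cA)-\sum_je(I_j)\ge\rho(|\cA|-1)-\rho(|\cA|-m)=\rho(m-1),
\]
so $\sigma(\cA)\ge\rho$. If $|I|\ge2$, the partition into singletons gives $\sigma(I)\le e(I)/(|I|-1)\le\rho$. The set $\cA$ covers every target, and a singleton covers only directly observed targets. This proves the lemma.

We now check its hypothesis for each row, considering only sets $J$ with $e(J)>0$. In rows 1 and 3, the only such set is $\cA$. In the other rows, $e(J)/(|J|-1)$ is bounded as follows.
\begin{itemize}
\item Row 2. If $J$ contains the menus of exactly $j$ values of $W$, the bound is $n(j-1)/(jn_D-1)$.
\item Row 4. If $J$ consists of regime $0$ and $j$ others, the ratio is $(j-1)/j$.
\item Row 5. If $J$ has $i$ regimes with $d=0$ and $j$ with $d=1$, the ratio is $(ij-1)/(i+j-1)$.
\item Row 6. Let $i$ (respectively $j$) count the values of $z_0$ (respectively $z_1$) whose regimes for both values of $w$ lie in $J$. The bound is $ij/(2i+2j-1)$.
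\item Row 7. Take $i,j$ as in row 5. Sets of $i$ and $j$ integers have at least $i+j-1$ distinct sums, so the bound is $(i-1)(j-1)/(i+j-1)$.
\end{itemize}
Each bound is nondecreasing in $i$ and $j$, and it is attained at $J=\cA$, where it takes the value in the table. \qed

\section{Proof of Theorem \ref{th:rank}}\label{app:rank}

We use the following result of Lov\'asz (1977) and Raz and Wigderson (2019), and include a proof for the reader's convenience. For a subset $L$ of a real vector space $X$, $L^\perp$ is its annihilator in the dual $X^*$.

\begin{lemma}\label{lem:lovasz}
Let $X$ be finite dimensional. Let $T_1,\dots,T_n\subset X^*$ be subspaces of dimension at least $k$, and write $T_I=\sum_{i\in I}T_i$. For almost every $(x_1,\dots,x_k)\in X^k$, with $L=\operatorname{span}(x_1,\dots,x_k)$,
\[
\dim\sum_i(T_i\cap L^\perp)=\min_\cP\sum_{I\in\cP}(\dim T_I-k),
\]
where $\cP$ runs over the partitions of $\{1,\dots,n\}$.
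\end{lemma}

\begin{proof}
First let $k=1$, and put $R(x)=\sum_i(T_i\cap x^\perp)$. Call $x$ regular if no $T_i$ vanishes at $x$ and $\dim R(x)$ is maximal among such points. At such points $T_i\cap x^\perp$ is spanned by the elements $t(x)t'-t'(x)t$, $t,t'\in T_i$, which are linear in $x$. Regular points therefore form an open set of full measure. The inequality $\le$ holds because $\sum_{i\in I}(T_i\cap x^\perp)\subset T_I\cap x^\perp$. We show by induction on $n$ that some partition gives equality.

Take $x$ regular for the family and for each family obtained by replacing two members by their sum. Choose $t_i\in T_i$ with $t_i(x)=1$. If $t_i-t_j\in R(x)$ for some $i\ne j$, then replacing $T_i,T_j$ by $T_i+T_j$ leaves $R(x)$ unchanged, and the induction hypothesis applies. Otherwise we show that the sum defining $R(x)$ is direct, so that the partition into singletons gives equality.

Suppose $\sum_ir_i=0$ with $r_i\in T_i\cap x^\perp$, and let $y\in X$. Near a regular point, such relations form the kernel of a linear map of constant rank. So the relation extends to a smooth family $r_i^\tau\in T_i\cap(x+\tau y)^\perp$ with $\sum_ir_i^\tau=0$. The derivatives $\dot r_i\in T_i$ at $\tau=0$ satisfy $\sum_i\dot r_i=0$ and $\dot r_i(x)=-r_i(y)$. Hence $\dot r_i+r_i(y)t_i\in T_i\cap x^\perp$, and summing gives
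\begin{equation}\label{eq:stress}
\sum_ir_i(y)\,t_i\in R(x).
\end{equation}
This holds at every regular point. As the $t_i$ are distinct modulo $R(x)$, some $z\in X$ annihilated by $R(x)$ makes the numbers $\alpha_i=t_i(z)$ distinct. For $t\in T_i$ we have $t(x+\tau z)=(1+\tau\alpha_i)t(x)$. So for small $\tau$, the point $x+\tau z$ is regular and has the same subspaces $T_i\cap x^\perp$, with $t_i$ replaced by $t_i/(1+\tau\alpha_i)$. Apply \eqref{eq:stress} at that point and evaluate at $x$:
\[
\sum_i\frac{r_i(y)}{1+\tau\alpha_i}=0\quad\text{for all small }\tau .
\]
The functions $\tau\mapsto1/(1+\tau\alpha_i)$ are linearly independent. Thus $r_i(y)=0$ for all $i$ and $y$, and the sum is direct.

For $k>1$, apply the case $k=1$ to the subspaces $T_i\cap\{x_1,\dots,x_{k-1}\}^\perp$. The dimensions of their partial sums are given by the case $k-1$. For almost every $(x_1,\dots,x_k)$, we obtain the minimum of $\sum_{J\in\cP'}(\dim T_J-k+1)-|\cP|$ over partitions $\cP$ and refinements $\cP'$ of $\cP$. For given $\cP'$, the best choice is $\cP=\cP'$.
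\end{proof}

\noindent\textit{Step 1: removing the constraints.} Let $X$ be the space of real arrays $x=(x_{as})_{s\in\cS,a\in\cA_s}$ for which $\sum_ax_{as}$ depends on $s$ only through $\pi(s)$. Each of the $k$ coordinates of $B$ is an element of $X$, and $M(B)$ is defined for every $B\in X^k$. Its rank is maximal outside a proper algebraic subset of $X^k$, hence at some $B$ with positive entries. Multiplying all the $B_{as}$ of one population by a positive number does not change the rank. So the maximum is attained in $\Theta_k$, and thus on an open subset of $\Theta_k$ of full measure. It remains to compute $\dim\ker M(B)$ for almost every $B\in X^k$.

For this computation, add to each regime $a$ another $k$ cells with menu $\{a\}$, each forming a new population. This changes no $e(I)$. It does not change $\dim\ker M(B)$ either, because each new equation only determines a new unknown $c_\pi$. For almost every $B$, the vectors $B_{as}$ of each regime now span $\R^k$.

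\medskip\noindent\textit{Step 2: proof of (i).} Let $T_a\subset X^*$ be spanned by the coordinates $x\mapsto x_{as}$ of regime $a$. The added cells give $\dim T_a\ge k$. Let $N_I$ be the number of pairs $(a,s)$ with $a\in I\cap\cA_s$. The dimension of $T_I$ is that of the projection of $X$ on these coordinates. A cell outside $\cS_I$ puts no constraint on the projection, since one of its other coordinates can absorb any total. The cells in $\cS_I$ impose $e(I)$ independent constraints. Hence
\begin{equation}\label{eq:dimT}
\dim T_I=N_I-e(I),\qquad\dim X=N_\cA-e(\cA).
\end{equation}
Let $L\subset X$ be spanned by the $k$ coordinates of $B$. The map $(\varphi,c)\mapsto(\langle\varphi_a,B_{as}\rangle)_{a,s}$ is injective on $\ker M(B)$. Its image consists of the $x\in X$ that agree, on the coordinates of each regime, with some element of $L$. These are the $x$ annihilated by $\sum_a(T_a\cap L^\perp)$. Lemma \ref{lem:lovasz} and \eqref{eq:dimT} give
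\[
\dim\ker M(B)=N_\cA-e(\cA)-\min_\cP\sum_{I\in\cP}\big(N_I-e(I)-k\big)=\max_\cP v_k(\cP).
\]
If $\sigma(\cA)\ge k$, the maximum is attained at $\cP=\{\cA\}$ and equals $k$.

\medskip\noindent\textit{Step 3: proof of (ii).} Enlarge the original design by one cell with menu $\{a^*\}$ and population $\pi^*$. Its vector is necessarily $G_{\pi^*}$, so the two designs have the same first stages. Its equation is $\langle\varphi_{a^*},G_{\pi^*}\rangle=c_{\pi^*}$. Let $\Theta_k^0$ be the set on which both matrices have maximal rank, for every target. By (i), the property in (ii) holds if and only if the new cell leaves $\max v_k$ unchanged.

The new cell raises $e(I)$ by one if $I$ covers the target, and leaves it unchanged otherwise. So $v_k(\cP)$ is unchanged if a block of $\cP$ covers the target, and falls by one otherwise. We must therefore show that some maximizer of $v_k$ has a covering block if and only if $\kappa\ge k$.

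Every block $I$ of a maximizer has $\sigma(I)\ge k$, since otherwise splitting it would increase $v_k$. This gives one direction. Conversely, let $I$ cover the target with $\sigma(I)\ge k$. Take any maximizer, let $I_1,\dots,I_m$ be its blocks that meet $I$, and let $J$ be their union. By \eqref{eq:dimT}, $e(J)-\sum_je(I_j)$ is the dimension of the kernel of the summation map $\bigoplus_jT_{I_j}\to X^*$. This kernel contains that of $\bigoplus_jT_{I_j\cap I}\to X^*$, so
\[
e(J)-\sum_je(I_j)\ \ge\ e(I)-\sum_je(I_j\cap I)\ \ge\ k(m-1).
\]
Merging $I_1,\dots,I_m$ thus gives another maximizer. Its block $J$ contains $I$ and so covers the target. \qed

\section{Proof of Theorem \ref{th:quant}}\label{app:quant}

For $x\in[0,1]^{\cA\cup\Pi}$, define
\[
F_s(x)=\sum_{a\in\cA_s}G_{as}(x_a)-G_{\pi(s)}(x_{\pi(s)}).
\]
The map $F$ is $C^2$ and vanishes on the diagonal $\{t\one\}$. Its Jacobian at $t\one$ is $M(p(t))$ with row $s$ multiplied by $g_{\pi(s)}(t)>0$.

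Consider a second structure, marked by tildes, that generates the same data. The interval $h_a((0,1))$ is the interior of the support of $Y$ given $A=a$, so it is common to both structures. The maps $\psi_a=h_a^{-1}\circ\tilde h_a$ and $\psi_\pi=G_\pi^{-1}\circ\tilde G_\pi$ are then increasing homeomorphisms of $[0,1]$. They are $C^1$ on $(0,1)$ with positive derivatives. Equality of the data means $\tilde G_{as}=G_{as}\circ\psi_a$, and summing over $a$ gives
\begin{equation}\label{eq:curve}
F(\psi(u))=0\quad\text{for all }u\in[0,1].
\end{equation}
Conversely, any increasing $C^2$ diffeomorphisms of $[0,1]$ that satisfy \eqref{eq:curve} define, by the same formulas, a structure with the same data. At the point $\tilde h_{a^*}(u)$, the distribution functions of the two targets are $G_{\pi^*}(\psi_{a^*}(u))$ and $G_{\pi^*}(\psi_{\pi^*}(u))$. So the targets agree if and only if $\psi_{a^*}=\psi_{\pi^*}$.

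\medskip\noindent\textit{Proof of (i).} Keep only the coordinates $I\cup\Pi_I$ and the equations $\cS_I$. Put $y(t)=\psi(\psi_{a^*}^{-1}(t))-t\one$. This function is continuous on $[0,1]$ and $C^1$ on $(0,1)$, with $y(0)=0$ and $y_{a^*}\equiv0$. Taylor's formula and \eqref{eq:curve} give $|M_I(t)y(t)|\le C|y(t)|^2$. Cramer's rule gives $|\Delta(t)||y(t)|\le C|M_I(t)y(t)|$. Both hold with a constant $C$ independent of $t$. Therefore
\begin{equation}\label{eq:gap}
y(t)=0\quad\text{or}\quad|y(t)|\ge C^{-2}|\Delta(t)| .
\end{equation}
Let $t_0$ be the largest $t$ such that $y$ vanishes on $[0,t]$, and suppose $t_0<1$. There are points $t_j\downarrow t_0$ with $y(t_j)\ne0$. By \eqref{eq:gap} and continuity, $\Delta(t_0)=0$, so $t_0>0$. Since $y$ is differentiable at $t_0$ and vanishes to its left, $|y(t_j)|=o(t_j-t_0)$. Since $\Delta'(t_0)\ne0$, this contradicts \eqref{eq:gap}. Hence $y\equiv0$, and $\psi_{a^*}=\psi_{\pi^*}$.

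\medskip\noindent\textit{Proof of (ii).} Assumption \ref{ass:rel} is an open condition in the $C^1$ topology. To prove density, let $I$ cover the target with $\sigma(I)\ge1$. Every regime of $I$ belongs to the menu of a cell in $\cS_I$, since otherwise splitting it off would lose no comparison. Apply Theorem \ref{th:rank}(i) to the design formed by the cells $\cS_I$. Generically, its kernel consists of the constant vectors. So, after removing column $a^*$, some minor of full order is a nonzero polynomial $\Lambda$ in the selection probabilities.

In each cell, express one probability as one minus the sum of the others, and regard $p(t)$ as the vector of the remaining ones. Each of these enters a single row, and does so affinely. Hence $\Lambda$ has degree at most one in each variable.

We claim that, for any nonzero polynomial $\Lambda$ with this property and almost every vector $v$, the function $t\mapsto\Lambda(p(t)+v)$ has only simple zeros. We use induction on the number of variables, the case of a constant being trivial. We may assume that $\Lambda$ involves the first variable. Then $\Lambda(p(t)+v)=v_1\alpha(t)+\beta(t)$, where $\alpha$ and $\beta$ are $C^1$ and depend only on the other coordinates of $v$. The function $\alpha$ arises in the same way from the nonzero polynomial $\partial_1\Lambda$. So for almost every choice of these other coordinates, the zeros of $\alpha$ are simple and thus finite in number. At each of them, $v_1\alpha'+\beta'$ vanishes for only one $v_1$. A multiple zero at a point where $\alpha\ne0$ makes $v_1$ a critical value of $-\beta/\alpha$, and these values form a null set by Sard's theorem. Fubini's theorem proves the claim.

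We also have $\Lambda(p(0)+v)\ne0$ for almost every $v$. Keeping the $g_\pi$ fixed and replacing $p$ by $p+v$, with $v$ small, gives first stages arbitrarily close to $b$ that satisfy Assumption \ref{ass:rel}.

\medskip\noindent\textit{Proof of (iii).} The first stages with $p(1/2)\in\Theta_1^0$ form an open set, which is dense by the same shifts. Fix one of them, and let $N=\ker M(p(1/2))$. By Theorem \ref{th:rank}, $\dim N=v_1(\cP)$ for a maximizer $\cP$, and some $\xi\in N$ has $\xi_{a^*}\ne\xi_{\pi^*}$.

Restrict $x$ to the subspace on which $x_a$ takes a common value $x_I$ in each block $I\in\cP$. On this subspace consider the reduced system
\[
x_I=x_\pi\quad(I\in\cP,\ \pi\in\Pi_I),\qquad F_s(x)=0\quad\Big(s\notin\bigcup_{I\in\cP}\cS_I\Big).
\]
Its solutions satisfy $F(x)=0$, and the kernel of its Jacobian at $\one/2$ lies in $N$. The number of unknowns minus the number of equations is
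\[
|\cP|+|\Pi|-\sum_{I\in\cP}|\Pi_I|-\Big(|\cS|-\sum_{I\in\cP}|\cS_I|\Big)=v_1(\cP)=\dim N .
\]
So the Jacobian is onto and its kernel is exactly $N$. By the implicit function theorem, the solutions near $\one/2$ are the points $\one/2+v+\chi(v)$, for small $v\in N$. Here $\chi$ is a $C^2$ map into a complement of $N$, with $\chi(0)=0$ and $D\chi(0)=0$. The diagonal consists of solutions, so $\chi(t\one)=0$ for small $t$.

Let $\zeta$ be a smooth function supported in a small neighborhood of $1/2$, with $\zeta(1/2)=1$. On that neighborhood set
\[
\psi(u)=u\one+\tau\zeta(u)\xi+\chi\big((u-\tfrac12)\one+\tau\zeta(u)\xi\big),
\]
and set $\psi(u)=u\one$ elsewhere. This curve is $C^2$ and satisfies \eqref{eq:curve}. It converges to the diagonal in $C^1$ as $\tau\to0$, so its coordinates are increasing diffeomorphisms for small $\tau$. Finally,
\[
\psi_{a^*}(1/2)-\psi_{\pi^*}(1/2)=\tau(\xi_{a^*}-\xi_{\pi^*})+o(\tau),
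\]
which is nonzero for small $\tau\ne0$. \qed

\section{Proof of Theorem \ref{th:add}}\label{app:add}

We have $\E[Y\mid S=s]=\sum_ap_{as}h_a+g_{\pi(s)}$. If $(h+\varphi,g-c)$ belongs to a structure with the same data, then $M(p)(\varphi,c)=0$. Conversely, any such $(\varphi,c)$ gives a structure with the same data, with unobservable $U-\varphi_A$. The target changes by $\varphi_{a^*}-c_{\pi^*}$. The result follows from Theorem \ref{th:rank}(ii) with $k=1$. \qed

\section{Proof of the results of Section \ref{sec:het}}\label{app:het}

\subsection{Proof of Theorem \ref{th:synth}}

\noindent\textit{Proof of (i).} Take any structure that generates the data. For $a\ne a^*$, \eqref{eq:synth} gives $K_a\sum_s\lambda_sB_{as}=0$, so $\sum_s\lambda_sB_{as}=0$ by completeness. Therefore
\[
\sum_s\lambda_sB_{a^*s}=\sum_s\lambda_s\sum_aB_{as}=\sum_s\lambda_sG_{\pi(s)}=G_{\pi^*}.
\]
Applying $K_{a^*}$ gives the formula.

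\medskip\noindent\textit{Proof of (ii).} For bounded measurable functions $\varphi_a$ and numbers $c_\pi$, consider the linear functionals
\[
\ell_s(\varphi,c)=\sum_a\int\varphi_a\,dB_{as}-c_{\pi(s)},\qquad \ell^*(\varphi,c)=\int\varphi_{a^*}\,dG_{\pi^*}-c_{\pi^*}.
\]
If $\ell^*=\sum_s\lambda_s\ell_s$, then $\lambda$ satisfies \eqref{eq:synth}. So $\ell^*$ is not in the span of the finitely many $\ell_s$. Hence some $(\varphi,c)$ has $\ell_s(\varphi,c)=0$ for all $s$, and $\gamma=-\ell^*(\varphi,c)\ne0$. Rescale it so that $|\varphi_a|\le1/2$.

Put $\nu=(\nu_1+\nu_2)/2$ and $\omega=(\nu_1-\nu_2)/2$. Then $\omega\ne0$, $\omega(\cU)=0$ and $|\omega|\le\nu$. For $0<t\le2\varepsilon/3$, define on finite signed measures
\[
Q_a\mu=(1+t)\mu-t\mu(\cU)\nu+t\Big(\int\varphi_a\,d\mu\Big)\omega .
\]
This map preserves total mass. It is injective: $Q_a\mu=0$ forces $\mu(\cU)=0$, then $\mu=\alpha\omega$ for some $\alpha$, and then $\alpha(1+t+t\int\varphi_a\,d\omega)=0$, so $\alpha=0$. Define also
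\[
R_a(\cdot\mid u)=\frac{\delta_u+t\nu-t\beta_a(u)\omega}{1+t},\qquad \beta_a(u)=\frac{\varphi_a(u)+t\int\varphi_a\,d\nu}{1+t+t\int\varphi_a\,d\omega}.
\]
Since $|\beta_a|\le1$, $R_a$ is a Markov kernel. Substitution shows that $Q_aR_a\mu=\mu$ for every $\mu$. Thus $R_a$ is the inverse of $Q_a$.

Let $\tilde B_{as}=Q_aB_{as}$ and $\tilde K_a=K_aR_a$. By overlap, $\tilde B_{as}\ge(\varepsilon-3t/2)\nu\ge0$ for $a\in\cA_s$. Because $\ell_s(\varphi,c)=0$,
\[
\sum_a\tilde B_{as}=(1+t)G_{\pi(s)}-t\nu+tc_{\pi(s)}\omega=:\tilde G_{\pi(s)}
\]
is a probability measure that depends on $s$ only through $\pi(s)$. The $\tilde K_a$ are complete Markov kernels, and $\tilde K_a\tilde B_{as}=P_{as}$. This is a structure on $\cU$ with the same data. As $\tilde G_{\pi^*}=Q_{a^*}G_{\pi^*}+t\gamma\omega$, its target is
\[
\tilde K_{a^*}\tilde G_{\pi^*}=K_{a^*}G_{\pi^*}+t\gamma\tilde K_{a^*}\omega .
\]
The last term is nonzero by completeness. \qed

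\subsection{Proof of Theorem \ref{th:types}}

With $k$ types, the functionals $\ell_s$ are the rows of $M(B)$. By the proof of Theorem \ref{th:synth}, a synthetic experiment exists if and only if $\ell^*$ is in their span. By Theorem \ref{th:rank}(ii), this happens if and only if $\kappa\ge k$. Overlap holds with $\nu_1,\nu_2$ the point masses at two types. Parts (i) and (ii) follow from Theorem \ref{th:synth}.

For (iii), we may assume $a'\ne a$. Taking all the $\varphi_b$, $b\in\cA$, equal gives a $k$-dimensional space of solutions of \eqref{eq:sys}. By Theorem \ref{th:rank}(i), there are no others. So the functional $\langle\varphi_{a'}-\varphi_a,B_{as}\rangle$ vanishes on $\ker M(B)$, and it equals $\sum_{r\in\cS}\lambda_r\ell_r$ for some weights $\lambda$. These weights sum to zero in each population, and
\[
\sum_r\lambda_rP_{ar}=-P_{as},\qquad\sum_r\lambda_rP_{br}=0\quad(b\ne a,a').
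\]
In any structure with the same data, completeness gives the same identities for the latent measures. Since $\sum_r\lambda_rG_{\pi(r)}=0$, they imply $\sum_r\lambda_rB_{a'r}=B_{as}$. Therefore
\[
\Prob(Y_{a'}\in\cdot\,,A=a\mid S=s)=K_{a'}B_{as}=\sum_r\lambda_rP_{a'r}.
\]
Dividing by $\Prob(A=a\mid S=s)$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:cont}}

Keep the points $b_z$ that lie in the ball. The closure of their absolutely convex hull contains the center of the ball, and all sufficiently small elements of $\mathcal X$ with integral zero. It therefore contains a neighborhood of $0$ in $\mathcal X$. By successive approximation, as in the proof of the open mapping theorem, every element of $\mathcal X$ equals $\sum_z\theta_zb_z$ for some $\theta$ with $\sum_z|\theta_z|<\infty$.

Let the target be $((d^*,w^*),z^*)$, and let $w'=1-w^*$. Choose $\theta$ to represent the element $b$ defined by
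\[
b_{dw'}=b_{dw',z^*},\qquad b_{dw^*}=\one\{d=d^*\}\sum_{d'}b_{d'w',z^*}.
\]
Then $\lambda_{(w^*,z)}=\theta_z$ and $\lambda_{(w',z)}=\one\{z=z^*\}-\theta_z$ satisfy \eqref{eq:synth}. All sums converge in total variation, so the proof of Theorem \ref{th:synth}(i) applies unchanged. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica}, 74:431--497.
\item Bruneel-Zupanc, C. (2023). Don't (fully) exclude me, it's not necessary! Causal inference with semi-IVs. arXiv:2303.12667.
\item Bruneel-Zupanc, C. and Beyhum, J. (2024). Identification with possibly invalid IVs. arXiv:2401.03990.
\item Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica}, 73:245--261.
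\item de Chaisemartin, C. and D'Haultf{\oe}uille, X. (2018). Fuzzy differences-in-differences. \emph{Review of Economic Studies}, 85:999--1028.
\item Feng, J. (2024). Matching points: Supplementing instruments with covariates in triangular models. \emph{Journal of Econometrics}, 238.
\item Frank, A., Kir\'aly, T., and Kriesell, M. (2003). On decomposing a hypergraph into $k$ connected sub-hypergraphs. \emph{Discrete Applied Mathematics}, 131:373--383.
\item Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.
\item Han, S. and Xu, H. (2025). On quantile treatment effects, rank similarity, and variation of instrumental variables. arXiv:2510.16681.
\item Heckman, J. J. and Pinto, R. (2018). Unordered monotonicity. \emph{Econometrica}, 86:1--35.
\item Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62:467--475.
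\item Kang, H., Zhang, A., Cai, T. T., and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{Journal of the American Statistical Association}, 111:132--144.
\item Liu, J., Park, C., Richardson, D., and Tchetgen Tchetgen, E. J. (2026). The multiplicative quasi-instrumental variable model. arXiv:2605.03911.
\item Lov\'asz, L. (1977). Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, 45--86. Academic Press.
\item Lov\'asz, L. and Yemini, Y. (1982). On generic rigidity in the plane. \emph{SIAM Journal on Algebraic and Discrete Methods}, 3:91--98.
\item Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.
\item Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71:1565--1578.
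\item Raz, O. E. and Wigderson, A. (2019). Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423.
\item Shi, C., Sridhar, D., Misra, V., and Blei, D. M. (2022). On the assumptions of synthetic control methods. \emph{Proceedings of AISTATS}. arXiv:2112.05671.
\item Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. \emph{Discrete \& Computational Geometry}, 4:75--95.
\end{list}}

\end{document}
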